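\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[assumption]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{The Sample Complexity of On-policy Bayesian Dynamic Programming with Double-layered Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the sample complexity of the Bayesian Dynamic Programming algorithm of Han, He and Liu, which combines an inner $\CVaR_{\alpha_1}$ over transitions with an outer $\CVaR_{\alpha_2}$ over a Dirichlet posterior. For effective horizon $H$, accuracy $\theta$ and coverage $\mu_{\min}$, their bound is of order $|\cS|H^4/(\mu_{\min}\alpha_1^2\alpha_2^2\theta^2)$. We reduce it to
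\[
\frac1{\mu_{\min}\alpha_1}\left(\frac{H^4\Lambda}{\theta^2}+\min\left\{\frac{H^3\sqrt{|\cS|\Lambda}}{\theta},\frac{H^6\Lambda}{\theta^2}\right\}\right),\qquad \Lambda\asymp\ln\frac{e|\cS||\cA|}{\alpha_2\delta},
\]
plus a mixing term, where $\delta$ is the failure probability. The bound extends to general law-invariant coherent outer risk measures, and it survives Monte Carlo estimation of the outer CVaR with any number of draws. For $\alpha_1\le1/4$ we prove a lower bound on trajectories generated by the algorithm itself. It matches up to a universal constant when $\alpha_2\le\delta/(|\cS||\cA|)$, and up to one logarithm for every $\alpha_2$. In particular, the $\sqrt{|\cS|}$ term, which has no counterpart under a generative model, cannot be removed.

\medskip\noindent\textbf{Keywords}: risk-sensitive reinforcement learning, Bayesian dynamic programming, conditional value-at-risk, sample complexity, adaptively collected data.
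\end{abstract}

\section{Introduction}

An agent in reinforcement learning (RL) faces two kinds of uncertainty. The next state is random, and its distribution is known only through data. \citet{han} treat the two separately, with an inner risk measure for the next state and an outer risk measure for the posterior of the transition kernel. Their Bayesian Dynamic Programming (Bayesian DP) algorithm solves the resulting risk-sensitive robust Markov decision process (RSRMDP), follows an $\epsilon$-greedy version of the solution, updates the posterior, and repeats. Their Theorem 5 says how long this must go on. If the two measures are the Conditional Value-at-Risk (CVaR) at levels $\alpha_1$ and $\alpha_2$, the bound on the number of transitions needed for a $\theta$-optimal policy has leading term
\begin{equation}\label{old}
\frac{128\,|\cS|}{\mu_{\min}(1-\gamma)^4\alpha_1^2\alpha_2^2\theta^2}.
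\end{equation}
Read literally, \eqref{old} makes robustness expensive: lowering $\alpha_2$ from $0.1$ to $0.001$ multiplies the bound by $10^4$.

Two informal calculations point to a different answer. After $n$ observations, the posterior of a probability is roughly normal, so its $\CVaR_{\alpha_2}$ exceeds its mean by only about $\sqrt{\ln(1/\alpha_2)/n}$. This suggests a logarithmic price for robustness. Next, suppose that a state has many equally likely successors. After $n$ draws, the more frequently seen half of them is over-represented by about $\sqrt{|\cS|/n}$. This is harmless if the estimated values of the successors are unrelated to their frequencies. An on-policy agent, however, may go on to gather more data behind the frequent successors. Their outer risk then falls, and the two errors become aligned. We show that these two effects determine the sample complexity.

We make three contributions. First, we bound the error of the posterior optimal policy under arbitrary adaptive sampling and a general outer risk measure (Theorem \ref{error}). Second, we deduce a sample complexity bound (Theorem \ref{upper}) whose leading term replaces the factor $|\cS|/(\alpha_1^2\alpha_2^2)$ of \eqref{old} by $(1-\gamma\alpha_1)\alpha_1^{-1}\ln(e|\cS||\cA|/(\alpha_2\delta))$. The same bound holds for every Monte Carlo sample size (Corollary \ref{mc}). Third, we prove a matching lower bound for $\alpha_1\le1/4$ (Theorem \ref{lower} and Corollary \ref{sharp}). No adversary steers the data in this lower bound: Bayesian DP collects them itself, with a constant exploration rate and deterministic stage lengths.

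\subsection{Literature}

Dynamic programming with recursive coherent risk measures was developed by \citet{rus}. For iterated CVaR with a generative model, \citet{deng} prove that $\widetilde O(H^4/(\alpha_1^2\theta^2))$ samples per state--action pair suffice, where $H=(1-\gamma)^{-1}$, and that $\widetilde O(H^3/\theta^2)$ suffice if $\alpha_1\ge\gamma$. Their lower bound is of order $(1-\gamma\alpha_1)H^4/(\alpha_1\theta^2)$, which is the order of our leading term. \citet{mort} treat recursive optimized certainty equivalents. For CVaR they also report a lower bound of order $\alpha_1^{-2}$ with a weaker dependence on $H$. Theorem \ref{error} covers generative sampling and shows that this order cannot persist as $\alpha_1\to0$ with $H$ fixed. Neither work has an outer risk measure or on-policy data.

Alternating posterior updates with planning goes back to \citet{strens}. Risk measures over the posterior of an MDP were studied by \citet{lin} and \citet{wz23}. \citet{wz25} and \citet{song} obtain asymptotic normality and regret bounds for an outer CVaR and an outer quantile, respectively, with a risk-neutral inner layer. For the double-layered model, \eqref{old} is the best bound that we know, and we know of no lower bound.

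In risk-neutral RL, \citet{azar} use a total variance argument to prove that plug-in planning is optimal at accuracies that are small relative to $|\cS|^{-1/2}$. \citet{aky} remove this dependence on $|\cS|$ by a leave-one-out construction, and \citet{zurek} obtain the sharp logarithm. These arguments fix the sample sizes in advance. Difficulties caused by adaptive sample sizes are treated by \citet{zhang} for episodic regret and by \citet{madhow} for policy evaluation. Our quadratic change of value function is a nonlinear form of the total variance argument. Bounding Dirichlet tails through Gamma variables is standard; see, e.g., \citet{tiapkin}. Our lower bound uses self-loops as in \citet{azar} and \citet{deng}, and its mechanism resembles overfitting in adaptive data analysis \citep{dwork}.

\section{Preliminaries and Problem Formulation}

\paragraph{MDP and Posterior.}
The state space $\cS$ and action space $\cA$ are finite, $\gamma\in(0,1)$, and $H=(1-\gamma)^{-1}$. The costs $c(s,a,s')$ are known and lie in $[0,1]$; other bounded costs reduce to this case by an affine change. The true kernel $\bar q$ is unknown. Its rows have independent Dirichlet priors, each with parameters summing to at most $\bar A_0$. The posterior after $T$ transitions is $\chi_T$. For vectors $m,f$ on $\cS$ we write $mf=\sum_sm(s)f(s)$. The letter $C$ denotes universal constants.

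\paragraph{Inner and Outer Risk Measures.}
The inner risk measure is CVaR at level $\alpha_1\in(0,1]$:
\[
\sigma(v,m)=\min_{y\in\mathbb R}\left\{y+\alpha_1^{-1}m(v-y)^+\right\}.
\]
We put $\kappa=1-\gamma\alpha_1$, so that $\kappa\ge1-\alpha_1$ and $\kappa\ge1/H$. The outer risk measure $\beta$ is coherent, that is, monotone, translation equivariant, positively homogeneous and subadditive.

\begin{assumption}\label{outer}
The measure $\beta$ is law invariant and finite on the space $L_r$ of an atomless probability space, for some $r<\infty$.
\end{assumption}

This assumption is in force throughout. Our bounds depend on $\beta$ only through the number $\beta(E)$, where $E$ is a standard exponential variable.

\begin{example}[CVaR]
If $\beta=\CVaR_{\alpha_2}$ with $\alpha_2\in(0,1]$, then $\beta(E)=\Lambda_2:=\ln(e/\alpha_2)$.
\end{example}

\begin{example}[Semideviation]
If $\beta(X)=\E X+\|(X-\E X)^+\|_2$, then $\beta(E)\le2$.
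\end{example}

\paragraph{RSRMDP and RL Problem.}
Write $v_{sa}[V]=c(s,a,\cdot)+\gamma V(\cdot)$. The Bellman operator of \citet{han} is
\[
\cJ_\chi V(s)=\min_{a\in\cA}\ \beta_{p\sim\chi}\big(\sigma(v_{sa}[V],p(\cdot|s,a))\big).
\]
It is monotone and satisfies $\cJ_\chi(V+b)=\cJ_\chi V+\gamma b$ for constants $b$. It is therefore a contraction, its fixed point $V_\chi^*$ lies in $[0,H]^\cS$, and
\begin{equation}\label{comp}
\cJ_\chi V\le V+b\ \Longrightarrow\ V^*_\chi\le V+Hb,\qquad
\cJ_\chi V\ge V-b\ \Longrightarrow\ V^*_\chi\ge V-Hb.
\end{equation}
The same holds for the operator of a fixed deterministic policy. The posterior optimal policy $\pi^*_\chi$ is greedy for $V^*_\chi$, with ties resolved by the smallest action index. We write $V^*$ and $V^\pi$ for the optimal value and the value of $\pi$ under $\chi=\delta_{\bar q}$. The quantity of interest is the loss
\[
\mathcal L_T=\big\|V^{\pi^*_{\chi_T}}-V^*\big\|_\infty .
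\]
It bounds the difference of risks in Theorem 5 of \citet{han} for every initial distribution.

\section{Theoretical Results for RSRMDP}

\subsection{One-step Estimates}

The posterior error bound of \citet{han} passes through the $\ell_1$ distance between two distributions. We use smaller classes of test functions. Fix a distribution $q$ on $\cS$, and for a finite class $\cF$ put
\[
Z_\cF(p)=\max_{f\in\cF}|(p-q)f|.
\]
Let $F_v^{-1}$ be the quantile function of $v$ under $q$, and let $U$ be uniform on $(1-\alpha_1,1)$. The variable $F_v^{-1}(U)$ has mean $\sigma(v,q)$. We denote its standard deviation by $\tau(v)$.

\begin{lemma}\label{perturb}
\begin{enumerate}
\item[(1)] For each $v\in[0,2H]^\cS$ there is a class $\cF_v\subset[0,1]^\cS$ of at most two functions, with $q$-variances at most $\alpha_1\kappa$, such that for all $p$,
\[
|\sigma(v,p)-\sigma(v,q)|\le\frac2{\alpha_1}\Big(2H+\frac{\tau(v)}{\sqrt\kappa}\Big)Z_{\cF_v}(p).
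\]
\item[(2)] There is a class $\cG\subset[0,1]^\cS$ of at most $4^{|\cS|}$ functions, with $q$-variances at most $\alpha_1$, such that for all $p$ the map $v\mapsto\sigma(v,p)-\sigma(v,q)$ is Lipschitz for $\|\cdot\|_\infty$ with constant $2\min\{1,Z_\cG(p)/\alpha_1\}$.
\end{enumerate}
\end{lemma}

The next lemma controls sampling error and posterior spread together. It is uniform in the sample size, as adaptive data require.

\begin{lemma}\label{dir}
Let $\chi^m$ be the posterior obtained from a Dirichlet prior of total mass at most $\bar A_0$ and the first $m$ terms of an i.i.d.\ sequence with law $q$. Let $\cF\subset[0,1]^\cS$ be finite, with $q$-variances at most $\nu$. For $n\ge1$ and $L>0$, put
\[
\psi(x)=4\sqrt{\nu x/n}+16x/n,\qquad \ell=L+\ln(2|\cF|)+\bar A_0+2 .
\]
With probability at least $1-e^{-L}$, for every $m\ge n$ the law of $Z_\cF$ under $\chi^m$ is stochastically dominated by that of $\psi(\ell+2E)$. On this event,
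$\beta_{p\sim\chi^m}(Z_\cF(p))\le\psi(\ell+2\beta(E))$.
\end{lemma}

\subsection{Posterior Error Analysis}

For $\delta\in(0,1)$, define
\[
\Lambda=\ln\frac{4|\cS||\cA|}{\delta}+\beta(E)+\bar A_0 .
\]

\begin{theorem}[Posterior error]\label{error}
Suppose that each sampled pair $(s,a)$ is chosen by an arbitrary rule depending on the past, and that its successor is drawn from $\bar q(\cdot|s,a)$. Fix $n\ge1$ and let
\[
\omega=\sqrt{\frac{\kappa\Lambda}{\alpha_1n}},\qquad \eta=\min\left\{1,\sqrt{\frac{|\cS|+\Lambda}{\alpha_1n}}\right\}.
\]
With probability at least $1-\delta/2$, at every time $T$ by which each pair has been sampled at least $n$ times,
\[
\|V^*_{\chi_T}-V^*\|_\infty\le CH^2\omega,\qquad \mathcal L_T\le CH^2\omega\,(1+H\eta).
\]
\end{theorem}

The error of the value depends on $|\cS|$ only through a logarithm. The loss of the policy carries the further factor $1+H\eta$, and Theorem \ref{lower} will show that this factor really occurs.

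\section{Complexity Analysis of Bayesian Dynamic Programming}

Bayesian DP runs along one trajectory, in stages of prescribed lengths. In the first stage it follows an $\epsilon$-greedy version of an initial policy. In each later stage it follows an $\epsilon$-greedy version of $\pi^*_\chi$, where $\chi$ is the posterior at the start of the stage. Each non-greedy action has probability $\epsilon/|\cA|$. As in Theorem 5 of \citet{han}, we study the exact solution of the Bellman equation. We use their coverage condition (their Assumption 5), applied to the continuation of the run after any history $\mathcal H_t$.

\begin{assumption}\label{cover}
There are an integer $T_0\ge1$ and $\mu_{\min}>0$ such that $\Pp(S_{t+k}=s,A_{t+k}=a\mid\mathcal H_t)\ge\mu_{\min}$ for all $(s,a)$, $t\ge0$ and $k\ge T_0$.
\end{assumption}

\subsection{Sample Complexity}

\begin{theorem}[Sample complexity bound]\label{upper}
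Let Assumption \ref{cover} hold, let $\theta>0$, and put
\[
n_*=\frac1{\alpha_1}\left(\frac{\kappa H^4\Lambda}{\theta^2}+\min\left\{\frac{H^3\sqrt{\kappa\Lambda(|\cS|+\Lambda)}}{\theta},\ \frac{\kappa H^6\Lambda}{\theta^2}\right\}\right).
\]
Then $\mathcal L_T\le\theta$ with probability at least $1-\delta$ whenever
\[
T\ge\frac C{\mu_{\min}}\left(n_*+T_0\ln\frac{4|\cS||\cA|}\delta\right).
\]
\end{theorem}

To compare with \eqref{old}, take $\beta=\CVaR_{\alpha_2}$ and $\theta\le H$, and let $\bar A_0$ be bounded, as \citet{han} do. Then $n_*\le C\alpha_1^{-1}(H^4\Lambda/\theta^2+H^2|\cS|)$. The factor $\alpha_2^{-2}$ has become an additive $\ln(1/\alpha_2)$, the factor $\alpha_1^{-2}$ has become $\alpha_1^{-1}$, and $|\cS|$ no longer multiplies $\theta^{-2}$.

In two places our bound is larger than the one printed in their Theorem 5. We have $\ln(1/\delta)$ in front of $\theta^{-2}$, as in their Corollary 3. We also multiply $T_0$ by $\mu_{\min}^{-1}$ and a logarithm, whereas they add $T_0$ once, after applying a Chernoff bound to dependent visits. A single $T_0$ does not guarantee those visits. A two-state chain that switches with probability $1/T_0$ has $\mu_{\min}$ bounded below independently of $T_0$, yet it stays in its initial state until time $2T_0$ with probability close to $e^{-2}$.

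\subsection{Estimator for the Bellman Operator}

In practice the outer risk is estimated from $N$ posterior draws. The convergence theorem of \citet[Theorem 4]{han} lets $N\to\infty$. In the present setting this is unnecessary.

\begin{corollary}\label{mc}
Let $\beta=\CVaR_{\alpha_2}$, let $N\ge1$, and let Assumption \ref{cover} hold. Replace $\chi_T$ by the empirical distribution $\hat\chi_T$ of $N$ independent draws from it. Then Theorem \ref{upper} holds for $\pi^*_{\hat\chi_T}$, with a constant that does not depend on $N$. Moreover, almost surely $\|V^*_{\hat\chi_T}-V^*\|_\infty=O(\sqrt{\ln T/T})$, and $\pi^*_{\hat\chi_T}$ is exactly optimal for all large $T$.
\end{corollary}

\subsection{Lower Bound}

From now on $\beta=\CVaR_{\alpha_2}$. Put $S_*=|\cS|/\lceil\Lambda_2^{-1}\ln|\cS|\rceil$, which equals $|\cS|$ if $\alpha_2\le1/|\cS|$.

\begin{theorem}[Lower bound for Bayesian DP]\label{lower}
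There is a universal $C$ with the following property. Let $\gamma\ge1/2$, $\alpha_1\le1/4$, $\alpha_2\in(0,1]$, $|\cS|\ge C$ and $|\cA|\ge2$, and let $n\ge CH^2\Lambda_2/\alpha_1$ be an integer. There are an MDP, a Dirichlet prior with $\bar A_0\le1$, an initial state $s_0$, an initial policy, a constant exploration rate and two deterministic stage lengths with sum $T$ such that:
\begin{enumerate}
\item[(1)] every $\epsilon$-greedy rule satisfies Assumption \ref{cover} with $T_0=1$ and $\mu_{\min}=n/T$;
\item[(2)] with probability at least $0.9$, the output of Bayesian DP satisfies
\[
V^{\pi^*_{\chi_T}}(s_0)-V^*(s_0)\ge\frac1C\min\left\{H,\ H^2\sqrt{\frac{\Lambda_2}{\alpha_1n}}\left(1+H\min\left\{1,\sqrt{\frac{S_*}{\alpha_1n}}\right\}\right)\right\}.
\]
\end{enumerate}
\end{theorem}

The construction follows the second calculation in the introduction. A hub leads to many pairs of branches. In each branch the agent can exit, which is correct, or return to the hub. After the first stage, the algorithm studies the exit of the more frequently seen branch of each pair, and the other exit continues to look risky. Returning from that branch then appears cheap, because the posterior over-weights the well-studied branches. Under the true kernel, the branches that return fill the whole upper $\alpha_1$-tail, so the cost of returning is paid over the entire horizon.

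To combine the two bounds, consider all runs of Bayesian DP with given $|\cS|,|\cA|,\gamma,\alpha_1,\alpha_2$ that have $\bar A_0\le1$ and satisfy Assumption \ref{cover} with $T_0=1$. Let $n_{\rm opt}$ be the infimum of all $x$ such that, in every such run, $T\ge x/\mu_{\min}$ implies $\Pp(\mathcal L_T>\theta)\le\delta$.

\begin{corollary}[Sharp sample complexity]\label{sharp}
Let $\gamma\ge1/2$, $\alpha_1\le1/4$, $|\cS|\ge C$, $|\cA|\ge2$, $\theta\le H/C$ and $\delta\le1/2$. Then
\[
n_{\rm opt}\asymp\frac1{\alpha_1}\left(\frac{H^4\Lambda_2}{\theta^2}+\min\left\{\frac{H^3\sqrt{|\cS|\Lambda_2}}\theta,\ \frac{H^6\Lambda_2}{\theta^2}\right\}\right).
\]
This holds up to universal constants if $\alpha_2\le\delta/(|\cS||\cA|)$, and up to a factor $C\ln(|\cS||\cA|/\delta)$ for every $\alpha_2\in(0,1]$.
\end{corollary}

The lower bound concerns Bayesian DP, not all learners. It is a worst case over priors and stage lengths, so it does not exclude a better bound for a particular choice of them. We also leave open the exact logarithm for large $\alpha_2$ and the exact second term for $\alpha_1>1/4$.

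\appendix
\section{Proofs}

Throughout the appendix, $\alpha=\alpha_1$.

\begin{proof}[Proof of Lemma \ref{perturb}]
List the states in decreasing order of $v$. For a distribution $m$, choose a vector $\xi^m=(1,\dots,1,t,0,\dots,0)$ with $t\in[0,1]$ and $m\xi^m=\alpha$. Put $r^m(s)=m(s)\xi^m(s)/\alpha$. Then $\sigma(v,m)=r^mv$, and $v$ has the law of $F_v^{-1}(U)$ under $r^q$. Write $\xi=\xi^q$.

(1) Let $y$ be the value of $v$ at the coordinate of $\xi$ that holds $t$. Then $g=(v-y)^+$ is the pointwise product of $\xi$ and $v-y$. Hence $\sigma(v,q)=y+qg/\alpha$ and, with $R=2H+\tau(v)/\sqrt\kappa$,
\[
\Var_q(g)=\alpha\tau(v)^2+\alpha(1-\alpha)(r^qv-y)^2\le\alpha\kappa R^2,\qquad \Var_q(\xi)\le\alpha(1-\alpha)\le\alpha\kappa .
\]
Take $\cF_v=\{g/R,\xi\}$. By the definition of $\sigma$, we have $\sigma(v,p)\le y+pg/\alpha$. If $y'\in[0,2H]$ is a minimizer for $\sigma(v,p)$, the pointwise inequality $(v-y')^+\ge g+(y-y')\xi$ gives
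\[
\sigma(v,p)\ge y+\frac{pg}\alpha+\frac{y-y'}\alpha\,(p-q)\xi .
\]
Since $|y-y'|\le R$, these two inequalities prove (1).

(2) Let $\cG$ be the set of vertices of the polytope $\{f\in[0,1]^\cS:qf\le\alpha\}$. Their variances are at most $\alpha$. A vertex has at most one fractional coordinate, which is determined by the others, so $|\cG|\le(|\cS|+1)2^{|\cS|}\le4^{|\cS|}$. The entries of $\xi^p-\xi$ have a common sign. Therefore $p|\xi^p-\xi|=|\alpha-p\xi|=|(p-q)\xi|$, and
\[
\alpha\|r^p-r^q\|_1\le|(p-q)\xi|+|p-q|\,\xi=2\max\{(p-q)^+\xi,\ (p-q)^-\xi\}\le2Z_\cG(p).
\]
The last step holds because the restrictions of $\xi$ to $\{p>q\}$ and to $\{p<q\}$ lie in the polytope. Also $\|r^p-r^q\|_1\le2$. Any segment in $\mathbb R^\cS$ splits into finitely many pieces with a fixed ordering of the states. On each piece $\sigma(v,p)-\sigma(v,q)=(r^p-r^q)v$, which proves (2).
\end{proof}

\begin{proof}[Proof of Lemma \ref{dir}]
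Fix $t\in(0,1]$, and put $\lambda=t/(4(\nu+t))\le1/4$ and $I(t)=t^2/(8(\nu+t))$. Consider the $2|\cF|$ functions $z=\pm(f-qf)-t$. They satisfy $z\le1$, $qz=-t$ and $qz^2\le\nu+t$. Since $(1-x)^{-1}\le1+x+2x^2$ for $x\le1/2$,
\begin{equation}\label{mgf}
q(1-\lambda z)^{-1}\le1-\lambda t+2\lambda^2(\nu+t)\le e^{-I(t)}.
\end{equation}
A Dirichlet vector $p$ with parameter $w$ is proportional to a vector of independent Gamma variables $G_s$ of shapes $w(s)$. Thus
\begin{equation}\label{gamma}
\Pp(pz>0)\le\E\, e^{\lambda\sum_sG_sz(s)}=\prod_s(1-\lambda z(s))^{-w(s)} .
\end{equation}
Let $X_1,X_2,\dots$ be the observations. The prior contributes at most $e^{\bar A_0}$ to the product in \eqref{gamma}, so
\[
\chi^m(Z_\cF>t)\le e^{\bar A_0-mI(t)}M_m,\qquad M_m=\sum_z\prod_{i\le m}\frac{e^{I(t)}}{1-\lambda z(X_i)} .
\]
By \eqref{mgf}, $M_m$ is a nonnegative supermartingale with $M_0=2|\cF|$.

For each integer $j\ge1$ take $t=t_j=\psi(\ell-2+2j)$. Then $nI(t_j)\ge\ell-2+2j$, because $I(t)\ge\min\{t^2/(16\nu),t/16\}$. By Ville's inequality, $\sup_mM_m\le2|\cF|e^{L+j}$ except with probability $e^{-L-j}$. In that case $\chi^m(Z_\cF>t_j)\le e^{-j}$ for all $m\ge n$. If $t_j>1$, this bound is trivial. The exceptional probabilities sum to less than $e^{-L}$. Outside them, $Z_\cF$ is stochastically dominated by $t_{\lceil E\rceil}\le\psi(\ell+2E)$.

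Finally, bound the concave increasing function $x\mapsto\psi(\ell+2x)$ by its tangent at $\beta(E)$. Law invariance and coherence then give the bound on $\beta(Z_\cF)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{error}]
We may generate the data from one i.i.d.\ sequence of successors for each pair, reading the next term at each visit. Lemma \ref{dir} then applies to every row, however the pairs are chosen.

\emph{Step 1: the event.} Take $L=\ln(4|\cS||\cA|/\delta)$ in Lemma \ref{dir}. There is a universal $C_0\ge1$ such that its conclusion implies
\begin{equation}\label{event}
\frac2\alpha\beta(Z_\cF)\le\frac{C_0}2\Big(\omega+\frac{\omega^2}\kappa\Big),\qquad 2\min\Big\{1,\frac{\beta(Z_\cG)}\alpha\Big\}\le C_0\eta .
\end{equation}
Here $\cF$ is any fixed class of at most six functions with variances at most $\alpha\kappa$, and $\cG$ is the class of Lemma \ref{perturb}(2). Put $\lambda=C_0\omega$. If $\lambda>1/(2H)$, the theorem is trivial, since all values lie in $[0,H]$. So assume $\lambda\le1/(2H)$. Then $\omega\le\kappa$, the first bound in \eqref{event} is at most $\lambda$, and $\lambda/\sqrt\kappa\le C_0\eta$.

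Let $\phi_\pm(x)=x\pm\lambda x^2$. Both functions are nondecreasing on $[0,H]$ and map it into $[0,2H]$. There $\phi_-$ is $1$-Lipschitz and $\phi_+$ is $2$-Lipschitz. For a pair $(s,a)$, write $q=\bar q(\cdot|s,a)$ and $v^*=v_{sa}[V^*]$. Let $\cF$ be the union of the classes of Lemma \ref{perturb}(1) for $v^*$, $\phi_-(v^*)$ and $\phi_+(v^*)$. These classes are deterministic. With probability at least $1-\delta/2$, \eqref{event} therefore holds for all pairs and all sample sizes at least $n$. On this event,
\begin{equation}\label{three}
\beta\big(|\sigma(v,p)-\sigma(v,q)|\big)\le\lambda\Big(2H+\frac{\tau(v)}{\sqrt\kappa}\Big),\qquad v\in\{v^*,\phi_-(v^*),\phi_+(v^*)\}.
\end{equation}

We need two elementary facts. For $v\in[0,H]^\cS$, the quantile representation gives
\begin{equation}\label{quad}
\sigma(\phi_\pm(v),q)=\phi_\pm(\sigma(v,q))\pm\lambda\tau(v)^2 .
\end{equation}
Convexity gives $(c+\gamma V)^2\le(1-\gamma)(Hc)^2+\gamma V^2\le H+\gamma V^2$, and hence
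\begin{equation}\label{commute}
v_{sa}[\phi_-(V)]\le\phi_-(v_{sa}[V])+\lambda H,\qquad v_{sa}[\phi_+(V)]\ge\phi_+(v_{sa}[V])-\lambda H .
\end{equation}

\emph{Step 2: the value.} We have $\tau(\phi_\pm(v^*))\le2\tau(v^*)$ and $2\tau/\sqrt\kappa\le\tau^2+H$. For $v=\phi_\pm(v^*)$, the right side of \eqref{three} is thus at most $3\lambda H+\lambda\tau(v^*)^2$. Use $|\beta(X)-b|\le\beta(|X-b|)$ together with \eqref{quad} and \eqref{commute}. The terms in $\tau(v^*)^2$ cancel, and minimizing over $a$ gives
\[
\cJ_{\chi_T}\phi_-(V^*)\le\phi_-(V^*)+4\lambda H,\qquad \cJ_{\chi_T}\phi_+(V^*)\ge\phi_+(V^*)-4\lambda H .
\]
Write $W=V^*_{\chi_T}$. Since $\phi_-(x)\le x\le\phi_+(x)$, \eqref{comp} yields $\|W-V^*\|_\infty\le D:=4\lambda H^2$.

\emph{Step 3: the policy.} Let $\pi=\pi^*_{\chi_T}$, $a=\pi(s)$ and $w=v_{sa}[W]$. Then $W(s)=\beta(\sigma(w,p))$ and $\|w-v^*\|_\infty\le D$. The quantile functions of $w$ and $v^*$ differ by at most $D$, so $\tau(v^*)\le\tau(w)+D$. By Lemma \ref{perturb}(2), \eqref{event} and \eqref{three},
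\[
\sigma(w,q)-W(s)\le\lambda\Big(2H+\frac{\tau(w)+D}{\sqrt\kappa}\Big)+C_0\eta D\le3\lambda H+\lambda\tau(w)^2+2C_0\eta D .
\]
As $\phi_-$ is nondecreasing and $1$-Lipschitz, \eqref{quad} and \eqref{commute} now give
\[
\sigma(v_{sa}[\phi_-(W)],q)\le\phi_-(W(s))+4\lambda H+2C_0\eta D .
\]
Apply \eqref{comp} to the operator of $\pi$ under $\bar q$. We obtain $V^\pi\le W+D+2C_0H\eta D\le V^*+2D(1+C_0H\eta)$. Since $V^\pi\ge V^*$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Cut the trajectory into $M=\lfloor T/(2T_0)\rfloor\ge T/(4T_0)$ blocks of length $2T_0$. Fix a pair, and let $Y_j\in[0,1]$ be its number of visits in the second half of block $j$, divided by $T_0$. By Assumption \ref{cover}, the mean of $Y_j$ given the earlier blocks is at least $\mu_{\min}$. By convexity, the conditional mean of $e^{-Y_j}$ is at most $\exp(-(1-e^{-1})\mu_{\min})$. Markov's inequality gives
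\[
\Pp\Big(\sum_jY_j\le M\mu_{\min}/2\Big)\le e^{-M\mu_{\min}/8}.
\]
Thus, if $T\ge32T_0\mu_{\min}^{-1}\ln(4|\cS||\cA|/\delta)$, every pair is visited at least $\mu_{\min}T/8$ times with probability at least $1-\delta/4$. Apply Theorem \ref{error} with $n=\lceil\mu_{\min}T/8\rceil\ge Cn_*/8$. For large $C$, the first term of $n_*$ makes $H^2\omega$ a small multiple of $\theta$, and the second term does the same for $H^3\omega\eta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{mc}]
The empirical CVaR $\hat\beta$ is coherent. The proof of Theorem \ref{error} therefore applies once \eqref{event} is established for $\hat\beta$ with a larger universal $C_0$. Condition on data for which the events of Lemma \ref{dir} hold and every pair has at least $n$ visits. Let $Z$ be one of the $2|\cS||\cA|$ variables in \eqref{event}. The draws $p_1,\dots,p_N$ can be coupled with independent standard exponentials so that $Z(p_i)\le\psi(\ell+2E_i)$. The tangent argument gives $\hat\beta(Z)\le\psi(\ell+2\hat\beta(E_1,\dots,E_N))$.

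The empirical CVaR is an average with weights at most $1/(\alpha_2N)$. By Jensen's inequality, Markov's inequality and $\E e^{E/2}=2$,
\[
\hat\beta(E_1,\dots,E_N)\le2\ln\Big(\frac1{\alpha_2N}\sum_ie^{E_i/2}\Big)\le2\ln\frac{16|\cS||\cA|}{\alpha_2\delta}\le C\Lambda
\]
except with probability $\delta/(8|\cS||\cA|)$. This proves \eqref{event} at an additional failure probability of $\delta/4$, and hence the first claim. For the remaining claims, take $\delta=T^{-2}$ and use the Borel--Cantelli lemma. The loss tends to zero, and it takes only finitely many values because there are finitely many deterministic policies.
\end{proof}

For the lower bound we assume the hypotheses of Theorem \ref{lower}, with $C$ chosen last and sufficiently large. Put
\[
\omega_2=\sqrt{\frac{\Lambda_2}{\alpha n}}\le\frac1{\sqrt C\,H},\qquad b(X,Y)=\CVaR_{\alpha_2}\big(\min\{1,P/\alpha\}\big),\quad P\sim\mathrm{Beta}(X,Y).
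\]
A Beta law with one zero parameter is read as a point mass. Thus $b(X,Y)$ is the double-layered risk of the indicator of a set whose posterior mass is $P$.

\begin{lemma}\label{loop}
There are universal $c_1,c_2>0$ such that the following holds. Let $M$ be Poisson with mean in $[n,2n]$, and let $X\sim\mathrm{Bin}(M,\gamma\alpha)$ given $M$. With probability at least $1-\frac23e^{-c_2\Lambda_2}$, we have $M\ge1$ and $b(X,M-X)\ge\gamma+c_1\omega_2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{loop}]
Except with probability $2e^{-n/8}$ we have $n/2\le M\le4n$. Condition on such an $M$. Put $q_0=\gamma\alpha$, so that $Mq_0\ge\alpha n/4$. Let $\Lambda_0$ be a large universal constant.

Suppose first that $\Lambda_2\ge\Lambda_0$. We use the reverse Chernoff bound of \citet{ky}: if $\varepsilon,x\in(0,1/2]$ and $\varepsilon^2mx\ge3$, then
\[
\Pp\big(\mathrm{Bin}(m,x)\le(1-\varepsilon)mx\big)\ge e^{-9\varepsilon^2mx}.
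\]
Let $u=\omega_2/26$ and $x=q_0(1+u)\le\alpha$. Note that $u^2Mq_0\ge\Lambda_2/2704\ge1$. By the usual Chernoff bound, $|X-Mq_0|\le uMq_0$ except with probability $2e^{-\Lambda_2/8112}$. In that case $X-1\ge(1-2u)Mq_0\ge(1-3u)(M-1)x$. The reverse bound with $\varepsilon=3u$ and $m=M-1$ gives
\[
\Pp(P\ge x)=\Pp\big(\mathrm{Bin}(M-1,x)\le X-1\big)\ge e^{-324u^2\alpha n}\ge e^{-\Lambda_2/2}\ge\alpha_2 .
\]
Hence $b(X,M-X)\ge x/\alpha\ge\gamma+\omega_2/52$. The total failure probability is at most $4e^{-\Lambda_2/8112}$.

Suppose next that $\Lambda_2<\Lambda_0$. Put $\omega_0=(\alpha n)^{-1/2}\ge\omega_2/\sqrt{\Lambda_0}$. The variable $\hat b=X/(\alpha M)$ has mean $\gamma$ and standard deviation in $[0.3\omega_0,\sqrt2\omega_0]$. Since $Mq_0\ge C/4$, the Berry--Esseen theorem shows that $\omega_0/40\le\hat b-\gamma\le5\omega_0$ with probability at least $0.45$. On this event $1-\hat b\ge1/(2H)$, and $P/\alpha$ has mean $\hat b$ and variance at most $2\omega_0^2$. Using $(y-t)^+\le y^2/(4t)$ for $t>0$, we get
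\[
b(X,M-X)\ge\hat b-\E(P/\alpha-1)^+\ge\hat b-H\omega_0^2\ge\gamma+\omega_0/80 .
\]
The total failure probability is at most $0.6$. Small enough $c_1$ and $c_2$ cover both cases.
\end{proof}

\begin{lemma}\label{hub}
Let $1\le J\le\alpha n$ and $\eta_2=\sqrt{J/(\alpha n)}$. In $n$ independent draws, let $K_{(j,d)}$, for $j\le J$ and $d\in\{1,2\}$, count $2J$ distinct outcomes of probability $\alpha/J$ each. Independently, let $M$ be Poisson with mean $n$, and let $X_2\sim\mathrm{Bin}(M,\alpha)$ given $M$. Put
\[
X_1=\sum_j\min\{K_{(j,1)},K_{(j,2)}\},\qquad X=X_1+X_2,\qquad b_h=b(X,n+M-X).
\]
With probability at least $0.99$, we have $1+H(1-b_h)/24\ge c_3(1+H\eta_2)$, where $c_3=1/864$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{hub}]
If $J<720^2\Lambda_2$, then $H\eta_2\le720H\omega_2\le1$, and the claim follows from $b_h\le1$. So let $J\ge720^2\Lambda_2$.

The difference $Y=K_{(1,1)}-K_{(1,2)}$ satisfies $\E Y^2=\nu:=2\alpha n/J\ge2$ and $\E Y^4\le\nu+3\nu^2\le4\nu^2$. H\"older's inequality gives $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge\sqrt\nu/2$. Therefore
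\[
\E X_1=\alpha n-\tfrac J2\E|Y|\le\alpha n(1-\eta_2/3).
\]
Resampling one draw changes $X_1$ by at most one, and changes it with probability at most $4\alpha$. The Efron--Stein inequality gives $\Var(X_1)\le2\alpha n$. The variable $X_2-\alpha M$ has mean zero and variance at most $\alpha n$. By Chebyshev's inequality and a Poisson tail bound, we have $X-\alpha(n+M)\le-\alpha n\eta_2/6$ and $M\le2n$, except with probability $108/J+e^{-n/3}\le0.01$. On this event $\hat p=X/(n+M)\le\alpha(1-\eta_2/18)$.

Apply \eqref{mgf} with $q=(\hat p,1-\hat p)$, $f=(1,0)$ and variance bound $\alpha$. Together with \eqref{gamma} and the inequality of arithmetic and geometric means, it gives $\Pp(P>\hat p+t)\le\exp(-nt^2/(8(\alpha+t)))$. So $P$ is stochastically dominated by $\hat p+4\sqrt{\alpha E/n}+16E/n$. The tangent argument yields
\[
b_h\le\hat p/\alpha+4\omega_2+16\omega_2^2\le1-\eta_2/18+20\omega_2\le1-\eta_2/36 .\qedhere
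\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{Step 1: the instance.} Let $k=C_1\lceil\Lambda_2^{-1}\ln|\cS|\rceil$, where $C_1\ge2$ is a universal integer fixed in Step 4. Let $J=\lfloor\min\{|\cS|/(8k),\alpha n\}\rfloor\ge1$, and let $\eta_2$ be as in Lemma \ref{hub}. Define
\[
w_0=\frac{\gamma}{2(1-\gamma^2)},\qquad D_0=\frac{c_1H^2\omega_2}{18},\qquad \Delta=\min\Big\{\frac H{12},\frac{c_3D_0(1+H\eta_2)}2\Big\},
\]
and $c_{\rm ret}=(1-\gamma^3)(w_0+\Delta)$. Then $0<c_{\rm ret}\le3/4+1/4=1$. Since $J\ge\min\{S_*,\alpha n\}/(16C_1)$, it suffices to prove a loss of $\Delta/5$.

There are four states $h,o,o',z$ and $2J$ branches $i=(j,d)$, with $j\le J$ and $d\in\{1,2\}$. Branch $i$ consists of two states $x_i,y_i$ and a set $G_i$ of $k$ states. This uses $4+2J(k+2)\le|\cS|$ states. The table specifies the costs, a kernel $q^0$, and a state called the \emph{guess} of each pair. Every pair not listed, including all pairs at $z$ and at spare states, has cost $1$, leads to $z$, and has guess $z$.

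\begin{center}
\begin{tabular}{llll}
\toprule
Pair & Cost & Successor under $q^0$ & Guess\\
\midrule
$(h,1)$ & $0$ & each $x_i$ with probability $\alpha/J$, otherwise $o'$ & $o'$\\
$(h,2)$ & $0$ & $z$ & $o$\\
$(x_i,1)$ & $0$ & $y_i$ & $z$\\
$(y_i,1)$, ``return'' & $c_{\rm ret}$ & $h$ & $h$\\
$(y_i,2)$, ``exit'' & $0$ & uniform on $G_i$ & $o$\\
$(g,d)$, $g\in G_{(j,d)}$, ``loop'' & $1/2$ & $g$ with probability $\gamma\alpha$, otherwise $o$ & $x_{(j,d)}$\\
$(g,3-d)$, $g\in G_{(j,d)}$ & $1/2$ & $z$ & $x_{(j,3-d)}$\\
$(o',1)$ and $(o,2)$ & $0$ & $o$ & $o$\\
$(o,1)$ & $1$ & $h$ & $h$\\
\bottomrule
\end{tabular}
\end{center}

Let $\zeta$ be the reciprocal of a large integer. The true kernel is $\bar q=(1-\zeta)q^0+\zeta\,\mathrm{Unif}(\cS)$. We call a draw from the uniform component a \emph{restart}. The prior of a pair has parameter $\zeta^2$ at every state, plus an extra weight at its guess. The extra weight is $a_0=\alpha\alpha_2/2$ for the pairs $(x_i,1)$ and $\zeta$ for all others. Set $\epsilon=\zeta^2$ and $T=n|\cS||\cA|\zeta^{-3}$. Then claim (1) holds, and $\bar A_0\le1$ for small $\zeta$. The run starts at $s_0=h$, the initial greedy action is $1$ everywhere, and the first stage has length $3n$.

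We let $\zeta\to0$ with everything else fixed. Let $Q(s,a)$ denote the quantity minimized in $\cJ_\chi V^*_\chi(s)$. It is continuous in $\chi$ for weak convergence. Indeed, $\sigma(v,\cdot)$ is $H/\alpha$-Lipschitz in $\ell_1$ for $v\in[0,H]^\cS$, the outer CVaR is $1/\alpha_2$-Lipschitz in $L_1$, and $\cJ_\chi$ is a contraction. Strict inequalities between $Q$-values may therefore be checked in the limit.

\emph{Step 2: the first stage.} With probability tending to one, this stage contains no restart and no non-greedy action. It then consists of $n$ cycles, each of the form $h,x_i,y_i$ or $h,o',o$. Let $K_i$ be the number of visits to $x_i$. In the limit these counts have the law in Lemma \ref{hub}. Discard the event that they all vanish, whose limiting probability is at most $e^{-2\alpha n}\le0.01$, and fix one of the finitely many remaining outcomes.

In the limiting posterior, the row $(h,1)$ is Dirichlet with the observed counts as parameters. The row $(x_i,1)$ puts mass $\mathrm{Beta}(a_0,K_i)$ on $z$ and the rest on $y_i$. Every other pair leads to its guess with certainty. Hence $h,o,o',y_i$ have value $0$, the state $z$ has value $H$, and $x_i$ has value $\gamma H\,b(a_0,K_i)>0$. The unique greedy action is $2$ at $h,o,y_i$ and $1$ at $o',x_i$. For $g\in G_{(j,1)}\cup G_{(j,2)}$ and $d\in\{1,2\}$,
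\[
Q(g,d)=\tfrac12+\gamma^2H\,b(a_0,K_{(j,d)})<H ,
\]
while any other action has $Q$-value $H$.

The sequence $b(a_0,K)$, $K\ge0$, is strictly decreasing. To see this, let $K\ge1$ and couple the Beta variables through Gamma sums so that $P_{K-1}>P_K$ almost surely. We have $b(a_0,K)\le\E P_K/(\alpha\alpha_2)\le1/2$. A maximizing density in the dual representation of this CVaR must therefore charge $\{P_K<\alpha\}$. The same density gives $b(a_0,K-1)>b(a_0,K)$.

All states in $G_{(j,1)}\cup G_{(j,2)}$ have identical costs and priors and no data. So their $Q$-values coincide exactly, for every $\zeta$, and they have a common greedy action $d_j$. For small $\zeta$ we have $d_j\in\{1,2\}$ and $K_{(j,d_j)}\ge K_{(j,3-d_j)}$. Call the branch $(j,d_j)$ \emph{favoured} and its partner \emph{neglected}. In the second stage the loop is greedy in favoured branches. In neglected branches the greedy action on $G_i$ leads to $z$.

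\emph{Step 3: the second stage.} Put $R=n|\cA|\zeta^{-2}$. Each state receives $(1+o_p(1))R$ restarts, whereas the total number of non-greedy actions is $O_p(1/\zeta)=o_p(R)$. Under $q^0$ and the greedy actions, nothing leads to $h$ or $x_i$, only $x_i$ leads to $y_i$, and only $y_i$ leads to a neglected $G_i$. By the law of large numbers, the numbers of visits to $h$, to $x_i$, to $y_i$ and to each state of a neglected $G_i$ are
\[
R,\qquad R,\qquad 2R,\qquad (1+2/k)R,
\]
respectively, up to factors $1+o_p(1)$.

Generate the stage from independent i.i.d.\ sequences: one of actions for each state and one of successors for each pair. A given non-greedy action has probability $n/R$ in its sequence. Changing the number of visits by $o_p(R)$ thus changes its count with probability $o(1)$. Consequently the second-stage sample sizes of $(h,1)$ and of the neglected loops converge jointly to independent Poisson variables, with means $n$ and $(1+2/k)n\in[n,2n]$. In the limit they are independent of the successors, which have law $q^0$.

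The space of posteriors is compact. Along a subsequence of $\zeta$, the final posterior and the labels $(d_j)$ therefore converge jointly in distribution. The limit has the following properties.
\begin{enumerate}
\item[(a)] A pair that is greedy in the second stage has its posterior concentrated at its row of $q^0$, because its sample size tends to infinity.
\item[(b)] The same holds for a pair that leads to its guess with certainty under $q^0$. Indeed, by the maximal inequality for sample means, with probability at least $1-\sqrt\zeta$ the fraction of restarts among its first $m$ successors is at most $\sqrt\zeta$ for all $m$.
\item[(c)] The row $(h,1)$ and each sampled neglected loop are Dirichlet with the observed counts as parameters. The loops are independent and as in Lemma \ref{loop}. The mass that $(h,1)$ gives to the neglected $x_i$ is $\mathrm{Beta}(X,n+M-X)$, as in Lemma \ref{hub}.
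\end{enumerate}

\emph{Step 4: the final policy.} Let $W$ be the optimal value under the limiting posterior. Then $W(o)=W(o')=0$ and $W(z)=H$. In a favoured branch, $W(g)\le\frac12+\gamma^2W(g)$ on $G_i$, so $W(y_i)\le w_0$. In a neglected branch, a state $g$ whose loop has been sampled satisfies $W(g)=\frac12+\gamma b_gW(g)$, where $b_g$ is the quantity $b(X,M-X)$ of Lemma \ref{loop}. This is because all its other actions lead to $z$.

Let $\pi_0=\frac23e^{-c_2\Lambda_2}$. By Chernoff's bound, the conclusion of Lemma \ref{loop} fails for more than three quarters of a given neglected $G_i$ with probability at most $\exp(-k\,\mathrm{kl}(3/4,\pi_0))$, where $\mathrm{kl}$ is the binary relative entropy. We have
\[
\mathrm{kl}(3/4,\pi_0)\ge\max\big\{\mathrm{kl}(3/4,2/3),\ \tfrac34c_2\Lambda_2-\ln2\big\},
\]
which is at least a universal positive multiple of $\Lambda_2$. Choose $C_1$ so that the failure probability is at most $1/(100|\cS|)$. Since $\alpha\le1/4$, with probability at least $0.99$ every neglected branch then satisfies
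\[
Q(y_i,2)\ge\frac\gamma{2(1-\gamma^2-\gamma c_1\omega_2)}\ge w_0+\frac{\gamma^2c_1\omega_2}{2(1-\gamma^2)^2}\ge w_0+D_0 .
\]

The value of returning, $u=Q(y_i,1)=c_{\rm ret}+\gamma W(h)$, is the same in all branches. Suppose that $u\ge w_0$. We have $W(x_i)\le\gamma w_0$ in favoured branches and $W(x_i)\le\gamma u$ in neglected ones. Using action $1$ at the hub gives $W(h)\le\gamma^2(w_0+b_h(u-w_0))$. Substituting $c_{\rm ret}$, we obtain
\[
(u-w_0)(1-\gamma^3b_h)\le(1-\gamma^3)\Delta .
\]
Since $\gamma^3/(1-\gamma^3)\ge H/24$, on the event of Lemma \ref{hub} this implies
\[
u-w_0\le\frac{\Delta}{1+H(1-b_h)/24}\le\frac{D_0}2 .
\]
The bound $u\le w_0+D_0/2$ is trivial if $u<w_0$. The unlisted actions at $y_i$ have $Q$-value $H\ge Q(y_i,2)$. Thus, with limiting probability at least $0.97$, returning is strictly better than every other action at every neglected $y_i$. This event is open. By the portmanteau theorem, it has probability at least $0.9$ for all small $\zeta$ in the subsequence.

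\emph{Step 5: the true loss.} Let $\pi$ return at every neglected $y_i$, and evaluate it under $q^0$. Let $m$ be the smallest value of $V^\pi$ at these states. Whatever $\pi$ does elsewhere, $V^\pi(x_i)\ge\gamma m$ in neglected branches. These branches have total probability $\alpha$ under $(h,1)$, and the other actions at $h$ lead to $z$. Hence $V^\pi(h)\ge\gamma^2m$. It follows that $m\ge c_{\rm ret}+\gamma^3m$, that is, $m\ge w_0+\Delta$.

On the other hand, taking action $1$ at $h$ and $x_i$ and then exiting and looping gives $V^*(h)\le\gamma^2w_0$. The loss at $h$ under $q^0$ is therefore at least $\gamma^2\Delta\ge\Delta/4$. By continuity it is at least $\Delta/5$ under $\bar q$ for small $\zeta$, uniformly over the finitely many deterministic policies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sharp}]
Let $F(S,l)=\alpha^{-1}\big(H^4l/\theta^2+\min\{H^3\sqrt{Sl}/\theta,H^6l/\theta^2\}\big)$. Since $\kappa\le1$ and $\theta\le H$, Theorem \ref{upper} gives $n_{\rm opt}\le CF(|\cS|,\Lambda)$.

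For the converse, fix a small universal $c_4\in(0,1/4)$ and let $n=\lceil c_4F(S_*,\Lambda_2)\rceil$. If $\theta/H$ is below a universal constant, then $n$ satisfies the hypothesis of Theorem \ref{lower} and $n\le2c_4F(S_*,\Lambda_2)$. If the first term of $F$ is the larger one, then $H^2\omega_2\ge\theta/(2\sqrt{c_4})$. Otherwise,
\[
H^3\omega_2\min\big\{1,\sqrt{S_*/(\alpha n)}\big\}\ge\theta/(2\sqrt{c_4}).
\]
For small $c_4$, Theorem \ref{lower} gives a loss exceeding $\theta$ with probability at least $0.9>\delta$. Hence $n_{\rm opt}\ge c_4F(S_*,\Lambda_2)$.

If $\alpha_2\le\delta/(|\cS||\cA|)$, then $S_*=|\cS|$ and $\Lambda\le C\Lambda_2$. In general, both $|\cS|/S_*$ and $\Lambda/\Lambda_2$ are at most $C\ln(|\cS||\cA|/\delta)$, and therefore so is $F(|\cS|,\Lambda)/F(S_*,\Lambda_2)$.
\end{proof}

\end{document}
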